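# THE PHASE TRANSITION OF CONVEX DEMIXING WITH NON-UNIFORM RANDOM SUPPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the separation, by weighted $\ell_1$ minimization, of a Fourier-sparse signal from a signal that is sparse in an orthonormal filter bank of fixed period, such as the canonical basis or a wavelet basis of fixed depth. Supports, signs and phases are random. The support density may vary between subbands, and arbitrarily between frequencies. We prove that the distance between the two subdifferentials is asymptotically given by a variational problem in which the bases interact only through two covariance matrices. This quantity locates the sharp threshold for exact recovery, provided that the subband densities stay below one and every frequency is known to be clean with some fixed positive probability. In particular, it determines the phase transition of variable-density Fourier sampling of wavelet-sparse signals under these assumptions. We also derive an explicit sampling rule, with no $\log n$ factor, in terms of local subspace coherences.

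**Index Terms**— signal demixing, phase transition, local subspace coherence, variable-density sampling.

## 1. INTRODUCTION

Suppose that we observe
$$z_0=x_0+y_0\in\mathbb R^n,$$
where $x_0$ is sparse in an orthonormal basis $\Psi=\{\psi_a\}$ and $y_0$ is a sum of sinusoids. We may also know a set $\Omega$ of *clean* frequencies, which are absent from $y_0$. Let $P_\omega$ be the projection onto the sinusoids of frequency $\omega$. We try to recover the components by solving
$$\min_{x,y}\ \sum_a\lambda_a|\langle\psi_a,x\rangle|+\sum_\omega\lambda_\omega\|P_\omega y\|\quad\text{s.t.}\quad x+y=z_0,\ \ P_\omega y=0\ \ (\omega\in\Omega).\tag{P}$$
We call (P) *exact* if $(x_0,y_0)$ is its unique minimizer. For $\Omega=\emptyset$ this is the usual demixing program. For $\lambda_\omega\equiv0$ it is compressed sensing of $x_0$ from its Fourier coefficients on $\Omega$.

Following the mutual coherence analysis of [2], Zhou and Liang [1] observed that exactness depends on how the support of $y_0$ is distributed. Let $\mathcal X$ be the span of the basis vectors used by $x_0$, and let $y_0$ use the vector $\phi_j$ with probability $p_j$. Their sufficient condition is essentially
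$$1-p_j\ge C_0\,\mu(\mathcal X,\phi_j)\log^2n,\qquad \mu(\mathcal X,\phi_j):=\|P_{\mathcal X}\phi_j\|,\tag{1}$$
where $\mu$ is the *local subspace coherence*. Related conditions underlie multilevel sampling [3, 4]. These results allow general bases and a fixed support for $x_0$. They lose logarithmic factors, so they do not locate the transition between success and failure.

Sharp transitions are known for Gaussian matrices and randomly rotated bases [5, 6, 7], where a single number, the statistical dimension, decides the outcome. For structured matrices, there are universality theorems for iterative algorithms [8, 9], and recent work treats linear sparsity [10] and criteria for the Gaussian transition of basis pursuit [11]. With non-uniform densities, however, the Gaussian formula can be false (Example 1). The effective noise is then colored. Colored noise has been analyzed for correlated Gaussian designs [12], and observed empirically in Fourier–wavelet sampling [13]. To our knowledge, the transition for general density profiles has not been determined.

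This paper makes three contributions, all for filter banks of fixed period and random supports, signs and phases.

1. We give a variational formula for the distance between the two subdifferentials in (P).
2. We show that it locates the threshold for exact recovery when each frequency is known to be clean with probability bounded below and the subband densities are bounded away from one.
3. We express the threshold as a local coherence condition in a basic case, and derive an explicit sampling rule for wavelets.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and trace norms. For a random vector we write $\|v\|_{\mathbb E}^2:=\mathbb E\|v\|^2/n$.

## 2. PRELIMINARY

Fix an integer $m$ and $\kappa\in(0,1)$, and let $n\to\infty$ through multiples of $m$. The basis $\Psi$ is a *filter bank of period $m$*: it consists of $m$ *subbands*, each formed by the $n/m$ cyclic shifts of one vector by multiples of $m$. Examples are the canonical basis ($m=1$), block cosine bases, and periodized orthonormal wavelet bases of depth $L$ ($m=2^L$).

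The *blocks of side 1* are the lines spanned by the $\psi_a$. The *blocks of side 2* are the ranges of the $P_\omega$, $0\le\omega\le n/2$, which have dimension at most two. We write $P_a$ for the projection onto a block $a$ of either side, and $\mathcal S_x,\mathcal S_y$ for the sets of blocks used by $x_0,y_0$.

**Assumption 1.** *All the following choices are independent.*

1. *Block $a$ of side 1 lies in $\mathcal S_x$ with probability $\rho_a$.*
2. *Frequency $\omega$ lies in $\Omega$ with probability $q_\omega$. If it does not, it lies in $\mathcal S_y$ with probability $p_\omega$.*
3. *On each block of its support, a component has a uniformly random unit direction $u_a$. Magnitudes are arbitrary.*

*On side 1, $\rho_a$ and $\lambda_a\in[\kappa,1/\kappa]$ depend only on the subband. On side 2, $p_\omega$, $q_\omega$ and $\lambda_\omega\in[0,1/\kappa]$ are arbitrary.*

We call these data a *model* $\mathcal M$. All asymptotic statements are uniform over models. The slightly denser model $\mathcal M^\epsilon$ is obtained by multiplying every $1-\rho_a$ and every $1-p_\omega$ by $1-\epsilon$.

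The subdifferential $\mathcal C_i$ of side $i$ is a product over its blocks. The factor is the point $\lambda_au_a$ on the support, the whole block on $\Omega$, and the centered ball of radius $\lambda_a$ elsewhere. The directional derivative of (P) at $(x_0,y_0)$ along $(h,-h)$ is
$$\sigma(h)=\sup\{\langle\nu_1-\nu_2,h\rangle:\nu_i\in\mathcal C_i\},$$
and
$$d:=n^{-1/2}\operatorname{dist}(\mathcal C_1,\mathcal C_2)=n^{-1/2}\sup_{\|h\|\le1}(-\sigma(h)).\tag{2}$$
Thus $(x_0,y_0)$ is not a minimizer if $d>0$, and (P) is exact if $\sigma(h)>0$ for all $h\ne0$.

**Definition 1.** *A trial vector for side $i$ is a square-integrable random vector $\nu_i=g_i+w_i$, where $g_i$ is a centered Gaussian vector independent of $\mathcal C_i$, and $\mathbb Ew_ig_i^\top=0$. Two trial vectors are balanced if*
$$\mathbb Ew_1w_1^\top\preceq\mathbb Eg_2g_2^\top,\qquad\mathbb Ew_2w_2^\top\preceq\mathbb Eg_1g_1^\top.\tag{3}$$
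*The Gaussian gap $\Delta=\Delta(\mathcal M)\ge0$ is defined by*
$$\Delta^2:=\frac2n\inf_{\text{balanced}}\ \sum_{i=1}^2\mathbb E\operatorname{dist}^2(\nu_i,\mathcal C_i).$$

Each side receives Gaussian noise and adds a correction that moves it towards its own subdifferential. The correction of one side must be covered by the noise of the other. The two sides need not share a probability space.

The *local coherence* of a trial vector $\nu=g+w$ is
$$\mu^2(\nu,\omega):=\frac{\mathbb E\|P_\omega w\|^2}{\mathbb E\|P_\omega\nu\|^2},\qquad 0/0:=0.$$
This extends the notion in (1). Let $\mathcal X$ be a random subspace with shift-invariant law, $\xi$ an independent white noise, and $\phi_\omega$ the unit complex exponential. For $\nu=P_{\mathcal X^\perp}\xi$ and $g=(\mathbb EP_{\mathcal X^\perp})\xi$, the ratio equals $\mathbb E\mu^2(\mathcal X,\phi_\omega)$ whenever its denominator is nonzero.

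## 3. MAIN RESULT AND DISCUSSION

**Theorem 1.** *Under Assumption 1, $\mathbb E|d^2-\Delta^2|\to0$.*

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *For every $\eta>0$, if $\Delta(\mathcal M)\ge\eta$, then with probability $1-o(1)$ the pair $(x_0,y_0)$ is not a minimizer of* (P).
2. *Suppose also that $q_\omega\ge\kappa$ and $\rho_a\le1-\kappa$ for all $\omega,a$. For every $\epsilon\in(0,1)$ there is $\eta=\eta(m,\kappa,\epsilon)>0$ such that, if $\Delta(\mathcal M^\epsilon)\le\eta$, then* (P) *is exact in the model $\mathcal M$ with probability $1-o(1)$.*

The proofs are in Sections 4 and 5. Under the hypotheses of part 2, for every fixed $\epsilon$, either $\mathcal M$ succeeds or $\mathcal M^\epsilon$ fails, and $\Delta(\mathcal M^\epsilon)$ identifies an alternative that holds. In this sense the transition is sharp.

For sampling with $m=1$, side 2 can be eliminated. Call a trial vector *stationary* if $\mathbb Egg^\top$ and $\mathbb Eww^\top$ are circulant.

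**Theorem 3.** *Let Assumption 1 hold with $m=1$ and $\lambda_\omega\equiv0$. Then $\Delta\to0$ if and only if there are stationary trial vectors $\nu$ for side 1 with $\mathbb E\operatorname{dist}^2(\nu,\mathcal C_1)=o(n)$ and*
$$q_\omega\ge\mu^2(\nu,\omega)\quad\text{for all }\omega.\tag{4}$$

*Proof.* Let $\chi_\omega$ be the indicator of $\omega\in\Omega$. Given $\nu=g+w$, take $g_2$ with covariance $\mathbb Eww^\top$ and
$$w_2=\sum_{\omega:\,q_\omega>0}(\chi_\omega/q_\omega-1)P_\omega g_2.\tag{5}$$
By (4), $g_2+w_2\in\mathcal C_2$ and the pair is balanced.

Conversely, Section 4 constructs asymptotically optimal pairs that are stationary. Take such a pair, fix $\omega$, and set
$$a^2=\mathbb E\|P_\omega g_2\|^2,\quad b^2=\mathbb E\|P_\omega g_1\|^2,\quad e_\omega^2=\mathbb E(1-\chi)\|P_\omega\nu_2\|^2.$$
Then $\sum e_\omega^2=o(n)$. By orthogonality and Cauchy–Schwarz,
$$(1-q)a^2=\mathbb E(1-\chi)\langle\nu_2,P_\omega g_2\rangle-\mathbb E(q-\chi)\langle w_2,P_\omega g_2\rangle\le a\sqrt{1-q}\,(e_\omega+\sqrt q\,b).$$
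So $\sqrt{1-q}\,a-\sqrt q\,b\le e_\omega$, while $\mathbb E\|P_\omega w_1\|^2\le a^2$. Shrinking $P_\omega w_1$ and enlarging $P_\omega g_1$ (using fresh noise if $b=0$) therefore gives (4), and moves $\nu_1$ by at most $e_\omega$ in $L^2$. □

**Example 1.** $\Psi$ is the canonical basis and $\lambda_a=1$.

The shape of the sampling density matters. Let $n$ be even, $\lambda_\omega\equiv0$, and let $q_\omega=1$ for even $\omega$ and $q_\omega=q$ for odd $\omega$. Let $u$ be the sign vector of $x_0$, restricted to the pairs $\{a,a+n/2\}$ that carry opposite nonzero signs. It has only odd frequencies, and $\|u\|_{\mathbb E}^2=\rho^2/2$. For $\nu$ as in Theorem 3,
$$\|u\|_{\mathbb E}^2+o(1)=\mathbb E\langle w,u\rangle/n\le(\sqrt q+o(1))\|u\|_{\mathbb E}.$$
Hence recovery fails for fixed $q<\rho^2/2$, however small $\rho$ is, although half of the spectrum is observed.

For demixing, let $\nu\in\mathcal C_1$ be a stationary trial vector, and use the weights $\lambda_\omega^2=\mathbb E\|P_\omega\nu\|^2$, assumed bounded. Off $\mathcal S_y$, take $P_\omega\nu_2=\lambda_\omega P_\omega\xi/\|P_\omega\xi\|$ for white noise $\xi$. On $\mathcal S_y$, take $\lambda_\omega u_\omega$. When $q_\omega\equiv0$, the part of $P_\omega\nu_2$ that is linear in $\xi$ has energy $\frac\pi4(1-p_\omega)^2\lambda_\omega^2$ on each two-dimensional block. The remaining blocks cost $O(1)$, and clean frequencies only help. So $\Delta\to0$ if
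$$1-p_\omega\ge\tfrac2{\sqrt\pi}\,\mu(\nu,\omega)\quad\text{for all }\omega.$$
This has the form of (1), with an explicit constant and no logarithm.

**Example 2.** Fourier sampling ($\lambda_\omega\equiv0$) with wavelets of fixed depth, or any filter bank.

Let $\mathcal W_k$ be the span of subband $k$, and fix $\bar\rho_k\in(0,1)$. For a standard normal $\xi$, the Donoho–Tanner function [5, 7] is
$$\delta_k=\min_{t>0}\ \bar\rho_k(1+t^2)+(1-\bar\rho_k)\mathbb E(|\xi|-t)_+^2.$$
Let $t_k$ be the minimizer, and give subband $k$ the weight $t_k/(1-\delta_k)$. Suppose that
$$\frac{q_\omega}{1-q_\omega}\ \ge\ \sum_k\frac{\delta_k}{1-\delta_k}\,\mu^2(\mathcal W_k,\phi_\omega)\quad\text{for all }\omega.\tag{6}$$
*Then* (P) *is exact with probability $1-o(1)$ for any fixed densities $\rho_k<\bar\rho_k$.*

To prove this, work at the densities $\bar\rho_k$. Let $g_1$ be white noise, and obtain $\nu_1$ by projecting $\sum_kP_{\mathcal W_k}g_1/(1-\delta_k)$ onto $\mathcal C_1$. The first-order condition for $t_k$ shows that $w_1=\nu_1-g_1$ is uncorrelated with $g_1$ and has covariance $N=\sum_k\frac{\delta_k}{1-\delta_k}P_{\mathcal W_k}$.

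Now use (5), whose covariance is $\sum_\omega(1/q_\omega-1)P_\omega NP_\omega$. By shift invariance, $P_\omega NP_\omega$ is the right side of (6) times $P_\omega$, except for at most $m+1$ frequencies. On those we set $w_2=0$, at cost $O(1)$. Thus $\Delta\to0$. Since $\Delta$ is monotone in the densities, Theorem 2 applies.

With equality in (6), the expected number of real measurements is at most $\sum_k\frac{\delta_k}{1-\delta_k}\dim\mathcal W_k$. Here $\delta_k\sim2\bar\rho_k\log(1/\bar\rho_k)$ for small $\bar\rho_k$.

**Example 3.** $\Psi$ is the full Haar basis, with $\rho_a,\lambda_a$ depending on the scale.

This basis has mutual coherence one with the Fourier basis. Replacing it by the basis of depth $L$ moves $\mathcal C_1$ by $O(\sqrt{n2^{-L}})$ in Hausdorff distance. So $d$ and $\Delta$ change by $O(2^{-L/2})$. Letting $L\to\infty$ after $n$ shows that Theorem 1 and part 1 of Theorem 2 hold here too.

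## 4. PROOF OF THEOREM 1

We split an approximate closest point into two parts, each of which looks Gaussian to the other side. Subtracting mean Jacobians is the idea behind orthogonal message passing [14]. Lemma 1 is a form of freeness with amalgamation [15]; scalar freeness for Fourier matrices appears in [16]. Lemma 2 uses Malliavin–Stein interpolation [17].

### 4.1. Random matrices from the two sides

Generate the model from independent standard Gaussian vectors $\zeta_1,\zeta_2,\zeta_3\in\mathbb R^n$. On side 1, a threshold on $\|P_a\zeta_1\|$ decides whether $a\in\mathcal S_x$, and $u_a$ is the direction of $P_a\zeta_1$. On side 2, two thresholds on $\|P_\omega\zeta_3\|$ decide the status of $\omega$, and $u_\omega$ is the direction of $P_\omega\zeta_2$. We call $\zeta_1$ and $(\zeta_2,\zeta_3)$ the *disorder* of sides 1 and 2. The tuple $\zeta$ may also contain boundedly many further independent standard Gaussian vectors.

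We use Gaussian concentration, the inequality $\mathbb E|f-\mathbb Ef|^4\le C\,\mathbb E\|\nabla f\|^4$, and the covariance formula
$$\operatorname{Cov}(f,f')=\int_0^1\mathbb E\langle\nabla f(\zeta),\nabla f'(\zeta^s)\rangle\,ds,\qquad\zeta^s=s\zeta+\sqrt{1-s^2}\,\zeta',\tag{7}$$
where $\zeta'$ is an independent copy of $\zeta$ [17, 18].

Let $G$ be the group generated by $-I$ and the shift by $m$, acting on every vector of $\zeta$. A random vector or matrix is *equivariant* if $v(O\zeta)=Ov(\zeta)$, respectively $X(O\zeta)=OX(\zeta)O^\top$, for $O\in G$. Let $\mathcal B$ be the algebra of matrices commuting with $G$. Equivariant vectors have mean zero, and equivariant matrices have mean in $\mathcal B$.

In this section, "bounded" means bounded independently of $n$.

- A *tame vector* is equivariant and has a bounded Lipschitz constant. Its blocks are uniformly subgaussian.
- An *$i$-letter* is an equivariant matrix that is block diagonal on side $i$, has bounded norm, and has a bounded Lipschitz constant in Frobenius norm.
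- An *$i$-word* is a sum of boundedly many products of boundedly many $i$-letters and bounded elements of $\mathcal B$. It is *centered* if its mean is zero.
- A *reduced product* is a product of one or more centered words from alternating sides.

Given two sides, let $[X]$ be the matrix with entries $\|P_aXP_b\|_F^2$, where $a$ and $b$ range over the respective sides. Its row and column sums, and hence its norm, are at most $2\|X\|^2$. For $B\in\mathcal B$, the number $\|P_aBP_\omega\|_F^2$ is constant over a subband, so
$$\|P_aBP_\omega\|_F^2\le2m\|B\|^2/n.\tag{8}$$

**Lemma 1.** *Let $X=W_0\cdots W_k$, with $k\ge1$ bounded, be a product of words from alternating sides, where $W_1,\dots,W_{k-1}$ are centered.*

*(a) If some factor is centered, then $\|\mathbb EX\|_F^2=o(n)$.*

*(b) Between the sides of $W_0$ and $W_k$, we have $\mathbb E\|[X]\|_F^2=o(n)$.*

*In particular, every reduced product of bounded length has expected trace $o(n)$.*

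*Proof.* We prove both parts by induction on the number of letters.

For (a), apply (7) to the centered factor and the remaining factors. This writes $\mathbb EX$ as a bounded sum of averages of matrices
$$L\Big(\sum_r\partial_rD\;M\;\partial_rD'\Big)R.$$
Here $r$ runs over the Gaussian coordinates, $D,D'$ are letters from different factors, and $L,R$ have bounded norm. The product $M$ lies between the two letters. It satisfies the hypothesis of the lemma and has fewer letters.

The matrix $\Gamma=\nabla D(\nabla D')^\top$ has bounded norm, and its blocks $\Gamma_{ab}$ have size at most $4\times4$. So $\sum\|\Gamma_{ab}\|_F^4=O(n)$. The squared Frobenius norm of the bracket is at most
$$\sum_{a,b}\|\Gamma_{ab}\|_F^2[M]_{ab}=O(\sqrt n)\,\|[M]\|_F.$$
Its mean is $o(n)$ by induction.

For (b), first note that $\|[\mathbb EX]\|_F^2=o(n)$. This follows from (8) if $k=1$, and from (a) otherwise. Next,
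$$\|\nabla(P_aXP_b)\|_F^2=O\Big(\sum([L][R])_{ab}\Big),$$
where the sum is over letters, and $L,R$ are the products before and after the letter. At least one of $L,R$ contains a change of side, so the induction hypothesis applies to it. The other has bounded norm. Therefore $\mathbb E\|[L][R]\|_F^2=o(n)$, and the fourth-moment inequality gives (b). □

### 4.2. Splitting an approximate closest point

Let $\Pi_i$ be the projection onto $\mathcal C_i$, and put $r_i(x)=x-\Pi_ix$. The convex function $f=\|r_1\|^2+\|r_2\|^2$ has gradient $2(r_1+r_2)$ and minimum $nd^2/2$. It has a minimizer of norm $O(\sqrt n)$. The map $(\Pi_1+\Pi_2)/2$ is firmly nonexpansive and fixes that minimizer. Hence its $T$-th iterate from $0$ has norm $O(\sqrt n)$ and satisfies $\|r_1+r_2\|=O(\sqrt{n/T})$.

A *smooth block map* of side $i$ is an equivariant map of a vector and the disorder of that side. It acts block by block and has bounded derivatives of orders one to three.

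On tame vectors with a given Lipschitz bound, such maps approximate $r_i$ arbitrarily well in $\|\cdot\|_{\mathbb E}$. To see this, replace each factor on $\Omega$ by a large ball, and mollify the resulting bounded projection radially in each variable. The first error is small by subgaussianity. The second is small because the disorder is unlikely to be near a threshold or near zero.

Fix $\alpha\in(0,1)$ and a large $T$. Choose smooth approximations $\varphi_i^t$ of $r_i$ successively, and set
$$x^0=0,\qquad x^{t+1}=x^t-\tfrac12\big(\varphi_1^t(x^t)+\varphi_2^t(x^t)\big).$$
The errors accumulate at most additively. We can therefore arrange that the tame vectors $x=x^T$ and $h=\varphi_1^T(x^T)$ satisfy
$$\|x\|_{\mathbb E}\le C,\qquad\|r_1(x)-h\|_{\mathbb E}\le\alpha,\qquad\|r_2(x)+h\|_{\mathbb E}\le\alpha,\tag{9}$$
with $C$ independent of $\alpha$. Convexity of $f$ and concentration of $\|h\|$ give
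$$\mathbb E\big|d^2-4\|h\|_{\mathbb E}^2\big|\le C\alpha+o(1).\tag{10}$$

An *$i$-network* is a map built from its inputs by boundedly many additions, bounded elements of $\mathcal B$, and smooth block maps of side $i$. Let $j=3-i$. For $0\le t\le T$, define the *innovations*
$$e_i^t=\varphi_i^t(x^t)-\sum_{s<t}B_i^{ts}e_j^s$$
recursively, as follows. By induction, $x^t$ is a $\mathcal B$-linear combination of earlier innovations, and each earlier $e_i^s$ is an $i$-network of innovations of side $j$. So $\varphi_i^t(x^t)$ is an $i$-network of $(e_j^s)_{s<t}$. We take $B_i^{ts}\in\mathcal B$ to be the mean of its partial Jacobian in the input $e_j^s$.

The partial Jacobians of $e_i^t$ in its inputs are then centered $i$-words. Apply the chain rule, and split the last factor of each product into its mean and its centered part. This gives:

**(J)** Each $n\times n$ block of the total Jacobian of $e_i^t$ is an element of $\mathcal B$ plus a bounded sum of reduced products beginning with side $i$. For derivatives in the disorder of side $j$, the element of $\mathcal B$ is absent.

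It follows that, uniformly over bounded $B\in\mathcal B$,
$$\mathbb E\langle e_1^t,Be_2^s\rangle=o(n).\tag{11}$$
Indeed, (7) reduces this to expected traces of products $XY^\top$. Here $X$ and $Y$ are reduced products beginning with different sides, except that one of them may lie in $\mathcal B$. If they end with the same side, split the product of their last factors into its centered part and its mean. The centered part gives a reduced product, and the mean shortens both $X$ and $Y$. They cannot be exhausted together, because they begin with different sides. So $XY^\top$ is a sum of reduced products, and Lemma 1 applies.

**Lemma 2.** *Let $u,u'$ be $i$-networks of $e=(e_j^t)_t$. Replace $e$ by a centered Gaussian family $\gamma$ with the same covariance, independent of the disorder. Then $\mathbb E\langle u,u'\rangle$ changes by $o(n)$, uniformly over networks with given bounds.*

*Proof.* The covariance $\Sigma$ of $e$ is bounded and has blocks in $\mathcal B$, so $\gamma$ can be taken tame. Evaluate $\Theta=\langle u,u'\rangle$ at the input $\sqrt\tau\,e+\sqrt{1-\tau}\,\gamma$. Let $H$ be its Hessian in the inputs, and $H'$ its mixed Hessian in the inputs and the disorder of side $i$.

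Let $J$ be the total Jacobian of $e$, let $\tilde J=J(\zeta^s)$, and let $\tilde J_i$ be the columns of $\tilde J$ for the disorder of side $i$. By (7), $\Sigma=\int\mathbb EJ\tilde J^\top ds$. Using (7) again, and integrating by parts in $\gamma$,
$$\frac d{d\tau}\mathbb E\Theta=\frac12\int_0^1\mathbb E\operatorname{tr}\Big[\tilde J^\top(H-\mathbb EH)J+\tau^{-1/2}\tilde J_i^\top H'\Big]ds.\tag{12}$$
If the blocks of $H$ and $H'$ were $i$-words, then (J) would make both matrix products sums of reduced products, and Lemma 1 would finish the proof. Since $J$ is bounded, it suffices to approximate these blocks by $i$-words within $\beta n$ in expected trace norm, for each fixed $\beta>0$.

By the chain rule, each block is an $i$-word plus terms $V^\top D(z)V'$. Here $V,V'$ are $i$-words. The block diagonal matrix $D(z)$ is the second derivative of a smooth block map contracted with a vector $z$, and $z$ is a sum of $i$-words applied to $u$ or $u'$.

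Such a $z$ can be approximated in $\|\cdot\|_{\mathbb E}$ by a tame vector $z'$ with bounded blocks. This follows factor by factor: radially clipping the blocks of a tame vector at a high level changes it little, and a letter or a bounded element of $\mathcal B$ maps the clipped vector to a tame vector. Finally, $D(z')$ is a letter, and $\|D(z)-D(z')\|_*=O(\sqrt n\,\|z-z'\|)$. □

### 4.3. Passing to balanced pairs

Let $v$ be $x$ or $h$. Write $v=v^{(1)}+v^{(2)}$, where $v^{(i)}$ is a $\mathcal B$-linear combination of the innovations of side $i$. Regard $v$ as an $i$-network and make the replacement of Lemma 2. The result is $v_i=g_i+w_i$, where $g_i$ comes from $v^{(j)}$ and $w_i$ from $v^{(i)}$. The vector $g_i$ is Gaussian, is independent of $\mathcal C_i$, and has the covariance of $v^{(j)}$.

Two small corrections make $(v_1,v_2)$ balanced.

First, subtract from $w_i$ its linear regression $\ell=\sum_t\mathbb E[\partial_tw_i]\gamma^t$ on the Gaussian inputs. Lemma 2 and (11) give $\mathbb E\|\ell\|^2=\mathbb E\langle w_i,\ell\rangle=o(n)$.

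Second, put $N=\mathbb Ew_iw_i^\top$ and $S=\mathbb Eg_jg_j^\top$. Both lie in $\mathcal B$, and Lemma 2 gives $\operatorname{tr}B(N-S)=o(n)$ for all contractions $B\in\mathcal B$. Taking $B=\operatorname{sign}(N-S)$ shows that $\|N-S\|_*=o(n)$. Replace $w_i$ by $S^{1/2}(N^\dagger)^{1/2}w_i$, whose second moment is at most $S$. By the Powers–Størmer inequality [19], the mean square change is at most
$$\|S^{1/2}-N^{1/2}\|_F^2\le\|S-N\|_*=o(n).$$

We obtain balanced pairs $(x_1,x_2)$ and $(h_1,h_2)$ with all second moments in $\mathcal B$. By Lemma 2, the expected inner products of $x_i,h_i$ agree with those of $x,h$ up to $o(n)$. Before the corrections, one smooth block map approximates $r_i$ on both of the tame vectors $x$ and $x_i$. So (9) transfers too:
$$\|r_1(x_1)-h_1\|_{\mathbb E}\le2\alpha,\qquad\|r_2(x_2)+h_2\|_{\mathbb E}\le2\alpha.\tag{13}$$
In particular, $\Delta^2\le4\|h\|_{\mathbb E}^2+C\alpha$. The opposite bound needs a duality statement.

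**Lemma 3.** *Any two balanced pairs $(\nu_i)$ and $(\nu_i')$ can be coupled on each side, with the same $\mathcal C_i$, so that $\mathbb E\langle\nu_1,\nu_1'\rangle=\mathbb E\langle\nu_2,\nu_2'\rangle$.*

*Proof.* Take $(g_i,g_i')$ jointly Gaussian and independent of $\mathcal C_i$, with cross-covariance $K_i$. The possible pairs $(K_1,K_2)$ form a compact convex set. Draw $w_i$ and $w_i'$ independently from their conditional laws given $(g_i,\mathcal C_i)$ and $(g_i',\mathcal C_i)$. By (3), the map
$$(K_1,K_2)\mapsto(\mathbb Ew_2w_2'^\top,\ \mathbb Ew_1w_1'^\top)$$
preserves this set. It is continuous, because the marginals are fixed and the conditional means of $w_i,w_i'$ are $L^2$ limits of bounded functions continuous in the Gaussian argument. Brouwer's theorem gives a fixed point.

Gaussian regression is linear, so $\mathbb Ew_ig_i'^\top=\mathbb Eg_iw_i'^\top=0$. At the fixed point, both inner products equal $\operatorname{tr}(K_1+K_2)$. □

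Take a nearly optimal balanced pair $(\nu_1,\nu_2)$. Since $\mathcal C_1$ lies in a ball of radius $C\sqrt n$, we have $\|\nu_1\|_{\mathbb E}\le C$. We may also assume $\|\nu_2\|_{\mathbb E}\le\|\nu_1\|_{\mathbb E}$. To arrange this, split $g_2=g'+g''$ into independent Gaussian vectors with $\mathbb Eg'g'^\top=\mathbb Ew_1w_1^\top$, and replace $\nu_2$ by $\mathbb E[\nu_2\mid g',\mathcal C_2]$. This preserves (3) and does not increase the cost.

Couple $(\nu_i)$ with $(h_i)$ by Lemma 3, carrying the $x_i$ along. By convexity,
$$\sum_i\mathbb E\|r_i(\nu_i)\|^2\ge\sum_i\mathbb E\|r_i(x_i)\|^2+2\sum_i\mathbb E\langle r_i(x_i),\nu_i-x_i\rangle.$$
By (13), the last sum is
$$\mathbb E\langle h_1,\nu_1-x_1\rangle-\mathbb E\langle h_2,\nu_2-x_2\rangle+O(\alpha n)=O(\alpha n).$$
Thus $\Delta^2\ge4\|h\|_{\mathbb E}^2-C\alpha$. Combining the two bounds with (10), and letting $\alpha\to0$, proves Theorem 1. □

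## 5. PROOF OF THEOREM 2

Part 1 follows from Theorem 1 and (2). For part 2, we improve a small distance to a polynomially small one, and then to exactness. Assume that $q_\omega\ge\kappa$ and $\rho_a\le1-\kappa$. Write $\bar d=(\mathbb Ed^2)^{1/2}$. Constants depend on $m,\kappa,\epsilon$.

The first lemma adapts the contraction principle [18].

**Lemma 4.** *There is a random $Z\ge0$ with $\mathbb EZ^2\le4\bar d(\mathcal M^\epsilon)^2$ such that, in the model $\mathcal M$,*
$$\sigma(h)\ge c\|\Psi h\|_1-Z\sqrt n\,\|h\|\quad\text{for all }h.$$

*Proof.* It suffices to consider $h$ vanishing on $\Omega$. Let $Y(f)$ be the supremum of $-f(h)$ over such $h$ with $\|h\|\le1$. Put $h_a=\langle\psi_a,h\rangle$ and $\beta=\epsilon\kappa/2$.

Form $\sigma'$ by replacing each term of $\sigma$ independently with probability $\beta$. A term of side 1 is replaced by $-\lambda_a|h_a|$. A term of side 2 outside $\Omega$ is replaced by a support term with a fresh direction. Then
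$$\mathbb E[\sigma'\mid\sigma]\le(1-\beta)\sigma-\beta\kappa\|\Psi\cdot\|_1.$$
By Jensen's inequality, it remains to show that $\mathbb EY(\sigma')^2\le n\bar d(\mathcal M^\epsilon)^2$.

For any $f$,
$$Y(f-\lambda_a|h_a|)=\max_\pm Y(f\pm\lambda_ah_a),\qquad Y(f+\lambda_a|h_a|)\le\min_\pm Y(f\pm\lambda_ah_a).$$
So replacing a fair choice of $\pm\lambda_a|h_a|$ by a fair choice of $\pm\lambda_ah_a$ does not decrease $\mathbb EY^2$. Use this, one block at a time, to remove the terms $-\lambda_a|h_a|$. Afterwards the term $\lambda_a|h_a|$ has probability
$$(1-\beta)(1-\rho_a)-\beta\ge(1-\epsilon)(1-\rho_a).$$
On side 2, the corresponding probability is $(1-\beta)(1-p_\omega)\ge(1-\epsilon)(1-p_\omega)$. Enlarging the supports does not decrease $Y$ and produces $\mathcal M^\epsilon$. Now apply (2). □

For general vectors vanishing on $\Omega$, a comparison of the $\ell_1$ and $\ell_2$ norms can lose a logarithm. For Lipschitz equivariant vectors it does not.

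**Lemma 5.** *Let $h(\zeta)$ be equivariant and $n^{1/100}$-Lipschitz, with $\|h\|_{\mathbb E}=1$. Suppose that $h$ vanishes on $\Omega$ with probability at least $1-n^{-2}$. Then $\mathbb E\|\Psi h\|_1\ge cn$ for large $n$.*

*Proof.* Group the frequencies into classes under $\omega\equiv\pm\omega'\pmod{n/m}$. Let $R_k$ be the projection onto class $k$, and write $h_k=R_kh$. Its rank is at most $2m$. Moreover $\|R_k\psi_a\|\le Cn^{-1/2}$ by (8), and $R_kBR_l=0$ for $B\in\mathcal B$ and $k\ne l$.

Let $\mathbb E_k$ average over $R_k\zeta_3$. A whole class is clean with probability at least $\kappa':=\kappa^{2m}$. By Cauchy–Schwarz,
$$\sum_k\mathbb E\|h_k-\mathbb E_kh_k\|^2\ge(\kappa'-o(1))n.\tag{14}$$

*Step 1: a test vector.* Let $A$ contain each class independently with probability $\theta=n^{-3/100}$, and put $h^A=(\prod_{k\in A}\mathbb E_k)h$. Define $v$ as the average over $A$ of
$$\sum_k\Big(\frac{\mathbf 1_{k\notin A}}{1-\theta}-\frac{\mathbf 1_{k\in A}}\theta\Big)R_kh^A.$$
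It is equivariant and $n^{4/100}$-Lipschitz. Let $h=\sum_Sh_S$ be the Hoeffding decomposition in the variables $R_k\zeta_3$. Then
$$v_k=\sum_{S\ni k}(1-\theta)^{|S|-1}R_kh_S.$$
The Poincaré inequality gives $\sum_S|S|\,\mathbb E\|h_S\|^2\le n^{1+2/100}$. Together with (14), this yields
$$\mathbb E_kv_k=0,\qquad\|v\|_{\mathbb E}\le1,\qquad\mathbb E\langle h,v\rangle\ge(\kappa'-o(1))n.\tag{15}$$

*Step 2: large coefficients of $v$ carry little energy.* Fix $M\ge1$. Let $F$ be the odd function whose derivative is $0$ on $[0,M]$, is $1$ on $[2M,\infty)$, and is linear in between. Apply $F$ to coefficients in the basis $\Psi$, and let $D$ be the Jacobian of this map at $v$. A superscript $k$ means that $R_k\zeta_3$ is resampled. Put $\partial^kv=v-v^k$.

Let $K=n^{4/100}\log n$. By Gaussian concentration, all the quantities
$$\|v_k\|,\qquad\|v_k^l\|,\qquad\|\partial^kv\|,\qquad\sqrt n\,\|R_l(D-\mathbb ED)R_k\|$$
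are $O(K)$, outside an event whose contribution is smaller than any power of $n$. For the last one we used $\|R_lE\|_F\le Cn^{-1/2}\|E\|_F$, valid for $E$ diagonal in $\Psi$.

Since $\mathbb E_kv_k=0$ and $\|\Psi v_k\|_\infty\le Cn^{-1/2}\|v_k\|$, Taylor's formula gives
$$\mathbb E\langle v,F(v)\rangle=\sum_k\mathbb E\langle v_k,F(v)-F(v^k)\rangle=\sum_{k,l}\mathbb E\langle Dv_k,\partial^kv_l\rangle+O(K^3\sqrt n).$$
For $l\ne k$ we have $\mathbb E_l\partial^kv_l=0$. So in these terms $Dv_k$ may be replaced by
$$Dv_k-D^lv_k^l=D\,\partial^lv_k+(D-D^l)v_k^l.$$
By Cauchy–Schwarz, the resulting sum is at most
$$C\Big(\max_{k\ne l}\|R_lDR_k\|+n^{-1/2}\max_{k,l}\|v_k^l\|\Big)\sum_k\|\partial^kv\|^2=O(K^3\sqrt n),$$
where we used $\mathbb ED\in\mathcal B$.

In the terms $l=k$, replacing $D$ by $\mathbb ED$ costs $O(K^3\sqrt n)$ and leaves $\sum_k\mathbb E\langle(\mathbb ED)v_k,v_k\rangle$. By equivariance, each coefficient of $v$ in $\Psi$ has second moment at most $m$. Hence $\|\mathbb ED\|\le m/M^2$. Since $F(t)^2\le tF(t)$, we conclude that
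$$\|F(v)\|_{\mathbb E}^2\le m/M^2+o(1).$$

Finally, $|t-F(t)|\le2M$, so (15) gives
$$\kappa'-o(1)\le2M\,\mathbb E\|\Psi h\|_1/n+\sqrt m/M.$$
Take $M=2\sqrt m/\kappa'$. □

**Lemma 6.** *There is $\eta_0>0$ such that $\bar d(\mathcal M^\epsilon)\le\eta_0$ implies $\bar d(\mathcal M)\le Cn^{-1/4800}$.*

*Proof.* Put $\delta=n^{-1/1200}$. Replace each factor on $\Omega$ by the centered ball of radius $\delta^{-3}$, so that every factor is a ball, possibly of radius zero. Make the centers and radii Lipschitz functions of the disorder, equivariantly, by linear interpolation. Use width $\delta$ in $\zeta_1,\zeta_2$ and width $\delta^7$ in $\zeta_3$, and leave the balls on $\Omega$ unchanged.

Call the resulting sets $\tilde{\mathcal C}_i$. Let $\varrho$ be the sum of their Hausdorff distances from the $\mathcal C_i$, ignoring the blocks in $\Omega$. Then $\mathbb E\varrho^2\le C\delta n$. Let $x$ minimize
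$$\operatorname{dist}^2(x,\tilde{\mathcal C}_1)+\operatorname{dist}^2(x,\tilde{\mathcal C}_2)+\delta\|x\|^2,$$
and put $h=\tilde\Pi_2x-x$. Both vectors are equivariant and have norm $O(\sqrt n)$. By strong convexity, they are $C\delta^{-11}$-Lipschitz.

For fixed $\zeta_3$, the vector $x$ is odd and $C\delta^{-2}$-Lipschitz in $(\zeta_1,\zeta_2)$. So, except with probability $n\exp(-c\delta^{-2})$, all its blocks have norm below $\delta^{-3}$. On this event $h$ vanishes on $\Omega$.

Optimality says that $h-\delta x=x-\tilde\Pi_1x$. Thus $h-\delta x$ and $-h$ are outer normals to $\tilde{\mathcal C}_1$ and $\tilde{\mathcal C}_2$ at the two projections. On the same event, therefore,
$$\sigma(h)\le-2\|h\|^2+C\delta n+\varrho\|h\|.$$
The two projections also show that $\bar d(\mathcal M)\le2s+C\sqrt\delta$, where $s=\|h\|_{\mathbb E}$.

Suppose that $s\ge\delta^{1/4}$. Then Lemma 5 applies to $h/s$. Taking expectations in Lemma 4 over the above event gives
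$$(c-2\eta_0)s\le C\sqrt\delta.$$
For $\eta_0=c/4$ and large $n$, this is a contradiction. Hence $s<\delta^{1/4}$. □

*Proof of part 2.* Choose $\epsilon'$ with $(1-\epsilon')^2=1-\epsilon$. If $\eta$ is small, Theorem 1 allows us to apply Lemma 6 to $\mathcal M^{\epsilon'}$, with a smaller $\kappa$. So $\bar d(\mathcal M^{\epsilon'})\le Cn^{-1/4800}$. By Lemma 4 and Markov's inequality, with probability $1-o(1)$,
$$\sigma(h)\ge c\|\Psi h\|_1-n^{1/2-1/9600}\|h\|\quad\text{for all }h.\tag{16}$$

We now use the restricted isometry theorem of Rudelson and Vershynin [20], in the following form. Keep each row of a unitary matrix with entries $O(n^{-1/2})$ independently with a fixed positive probability. Then, with probability $1-o(1)$, the rescaled submatrix is a restricted isometry of order $n/\log^5n$, and consequently every $u$ in its kernel satisfies $\|u\|_1\ge\sqrt n\,\|u\|/\log^3n$.

By (8), this applies to the matrix $(\langle\phi_\omega,\psi_a\rangle)$. Its rows kept with probability $\kappa/2$ can be coupled to lie in $\pm\Omega$. So the right side of (16) is positive for every nonzero $h$ vanishing on $\Omega$. For all other $h\ne0$ we have $\sigma(h)=+\infty$. Hence (P) is exact. □

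## 6. CONCLUSION

For a fixed-period filter bank and the Fourier basis, with random supports, signs and phases, the demixing transition is governed by the covariance inequalities (3). When the subband densities stay below one and each frequency has a fixed positive chance of being known to be clean, these inequalities locate the threshold for exact recovery. They also give explicit local coherence conditions without logarithmic loss in $n$.

Two cases remain open: exactness up to the threshold when no frequency is known to be clean, and exactness for the full Haar basis. In both, we have proved the distance formula and the failure statement only.
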